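# A MONOTONICITY PROOF OF THE ROBUST BELLMAN CHARACTERIZATION UNDER REJECT INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In robust reject inference, a learner sees outcomes only for the applicants it accepts, while an adversary moves each success probability within a Kullback–Leibler ball around the posterior mean. Anonymous (2026) characterizes the optimal policy by a Bellman recursion with several cases, derived from robust dynamic programming and the Karush–Kuhn–Tucker conditions. We give a short, self-contained proof that uses neither. We fix the adversary at the lowest admissible probability, show that the resulting value increases with the posterior mean, and certify both players' strategies with one telescoping sum. The proof also shows that the zero and positive cases of the recursion never occur. We prove the theorem with the sign convention of its original proof and algorithm. Its printed statement interchanges two terms, and we give a counterexample to that version.

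## 1 INTRODUCTION

A lender learns whether an applicant would repay only by granting the loan. Each acceptance therefore produces both a payoff and an observation, whereas a rejection produces neither. Wei (2020; 2021) solves the Bayesian version of this problem by dynamic programming over Beta posteriors.

Anonymous (2026), hereafter *the source paper*, adds an adversary who perturbs the success probability in every period. Its main result, Theorem 1, states that it is optimal to accept exactly when the robust value is positive. It also gives a recursion for that value, with the worst-case probability specified case by case.

The existing proof finds the adversary's best response to an arbitrary continuation value. This takes a lemma on the roots of the KL constraint and a Karush–Kuhn–Tucker (KKT) analysis, each with three cases. The proof then asserts that the optimal value is a fixed point of the robust Bellman operator. Justifying that step takes a further argument, such as the general theory of Iyengar (2005).

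In this paper, we choose the adversary first. A success is better than a failure both for the current payoff and for the next belief, so the adversary should always make success as unlikely as it can. Riedel (2009) uses the same principle for optimal stopping with monotone payoffs. Here it leaves a recursion with no inner optimization, which we solve by an increasing iteration. Two sign checks in a telescoping sum then prove that the solution is the robust value.

The complete proof occupies Appendices B.1 and B.2 and relies on no cited result. It covers all radii, all beliefs and history-dependent strategies, both for a single covariate value and for the full arrival process.

## 2 THE ROBUST REJECT INFERENCE MODEL

### 2.1 Decisions and Belief Updates

Fix a cost $c\in(0,1)$ and a discount factor $\gamma\in(0,1)$. Covariates $X_0,X_1,\dots$ are drawn from a distribution $p_0$ on a finite set $\mathcal X$, each independently of the past. In period $t$ the learner chooses $A_t\in\{0,1\}$ and earns $A_t(Y_t-c)$. The outcome $Y_t\in\{0,1\}$ is revealed only if $A_t=1$.

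Each $x\in\mathcal X$ carries a belief $s=(\mu,\nu)\in[0,1]\times(0,\infty)$, consisting of a posterior mean and a count. Accepting an applicant with covariate $x$ moves this belief to

$$
s^+=\Big(\frac{\mu\nu+1}{\nu+1},\,\nu+1\Big)\ \text{ after a success},\qquad
s^-=\Big(\frac{\mu\nu}{\nu+1},\,\nu+1\Big)\ \text{ after a failure}.
$$

In all other periods the belief stays where it is. The two successors have the same count, and $s^+$ has the larger mean.

### 2.2 Ambiguity Sets and Robust Values

For a radius $\eta\in[0,\infty)$, let

$$
\mathcal U(\mu)=\{q\in[0,1]:D(q,\mu)\le\eta\},\qquad
D(q,\mu)=q\ln\frac q\mu+(1-q)\ln\frac{1-q}{1-\mu}.
$$

A term with zero coefficient is $0$, and $a\ln(a/0)=\infty$ for $a>0$. The set $\mathcal U(\mu)$ is closed and contains $\mu$, so it has a least element

$$
\ell(\mu)=\min\mathcal U(\mu)\le\mu .
$$

Let $\mathcal H_t$ be the history observed before period $t$. A policy $\Pi$ chooses acceptance probabilities $\pi_t(x)$ as functions of $\mathcal H_t$. An adversary $\mathbf q$ likewise chooses success probabilities $q_t(x)\in\mathcal U(\mu_t(x))$. The learner maximizes $\inf_{\mathbf q}J(\Pi,\mathbf q)$, where

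$$
J(\Pi,\mathbf q)=\mathbb E\sum_{t\ge0}\gamma^t\,\pi_t(X_t)\big(q_t(X_t)-c\big).\tag{1}
$$

The value function of a single covariate $x$ is defined by the problem in which $x$ arrives in every period and the discount factor is

$$
\beta=\bar\gamma(x)=\frac{\gamma p_0(x)}{1-\gamma(1-p_0(x))}\in[0,1).
$$

Starting from $s_0=s$, it is

$$
V_\eta^*(x;s)=\sup_\Pi\inf_{\mathbf q}J_x(s;\Pi,\mathbf q),\qquad
J_x(s;\Pi,\mathbf q)=\mathbb E\sum_{t\ge0}\beta^t\,\pi_t\,(q_t-c).\tag{2}
$$

The source paper considers policies that depend only on the current covariate and its belief. Our proof applies with or without this restriction.

## 3 ROBUST DYNAMIC PROGRAMMING BY MONOTONICITY

### 3.1 The Bellman Characterization

For a function $f$ of the belief, write

$$
Q_f(s,q)=q-c+\beta\big[q\,f(s^+)+(1-q)\,f(s^-)\big]
$$

for the value of accepting when the success probability is $q$ and the continuation value is $f$. Let $\operatorname{logit}u=\ln\frac u{1-u}$.

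**Theorem 1 (Robust Bellman characterization).** *Fix $x\in\mathcal X$ and $s=(\mu,\nu)\in[0,1]\times(0,\infty)$. Put $V=V_\eta^*(x;\cdot)$ and*

$$
\mathcal D=\beta\big[V(s^-)-V(s^+)\big]-1.\tag{3}
$$

*(i) The deterministic policy $\Pi_\eta^*(x;s)=\mathbf 1\{V_\eta^*(x;s)>0\}$ attains the supremum in (2) and maximizes the worst case of (1).*

*(ii) If $\mathcal D=0$, then $V(s)=\max\{\beta V(s^-)-c,\,0\}$. If $\mathcal D\ne0$, then $V(s)=\max\{Q_V(s,q^*),\,0\}$, where*

$$
q^*=\begin{cases}
0,&\mathcal D<0\ \text{ and }\ \eta\ge-\ln(1-\mu),\\
1,&\mathcal D>0\ \text{ and }\ \eta\ge-\ln\mu,\\
q_{\lambda^*},&\text{otherwise},
\end{cases}
\qquad
q_\lambda=\frac{e^{\mathcal D/\lambda+\operatorname{logit}\mu}}{1+e^{\mathcal D/\lambda+\operatorname{logit}\mu}},\tag{4}
$$

*and $\lambda^*>0$ is the unique solution of $D(q_\lambda,\mu)=\eta$. When $\eta=0$ or $\mu\in\{0,1\}$, we have $\mathcal U(\mu)=\{\mu\}$ and (4) is read as $q^*=\mu$.*

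*(iii) The function $V$ is nondecreasing in $\mu$. At every belief, $\mathcal D\le-1$ and $q^*=\ell(\mu)$.*

Parts (i) and (ii) are Theorem 1 of the source paper, with the sign correction explained in Section 3.2. The convention for singleton sets is needed because the equation for $\lambda^*$ may have no solution there.

Part (iii) is additional, and it is the reason the proof is short. It reduces all cases to the single recursion

$$
V(s)=\max\big\{Q_V(s,\ell(\mu)),\,0\big\}.
$$

The worst-case probability thus depends only on $\mu$ and $\eta$. Moreover, for fixed $x$ and $\nu$, the optimal policy is a threshold rule in $\mu$.

### 3.2 The Sign of $\mathcal D$

Definition (3) is the one used in Appendix B.3 and Algorithm 1 of the source paper. The printed statement of its theorem has instead

$$
\mathcal D^{\rm pr}=\beta\big[V(s^+)-V(s^-)\big]-1 .
$$

The next result shows that the correction is necessary. Its proof is in Appendix B.3.

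**Proposition 2 (The printed sign).** *With $\mathcal D^{\rm pr}$ in place of $\mathcal D$, Theorem 1(ii) remains true at every belief where $\mathcal D^{\rm pr}<0$. It is false for $\beta=0.9$, $c=1/2$, $\eta=0.005$ and $s=(1/2,\,1/9)$.*

### 3.3 Comparison with the Existing Proof

Table 1 lists what replaces each component of the existing argument.

*Table 1: Components of the two proofs.*

| Task | Source paper, completed by robust MDP theory | This paper |
|---|---|---|
| Find the worst-case probability | KKT conditions and two three-case lemmas | Least point of $\mathcal U(\mu)$, by monotonicity |
| Solve the recursion | Contraction of a max–min operator | Increasing limit, with no inner minimum |
| Identify the value and the policy | Robust dynamic programming principle | One telescoping sum |
| Return to calendar time | Geometric waiting times | The same sum, rescaled |

## 4 LIMITATIONS AND CONCLUSION

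The robust Bellman characterization follows from the fact that a higher posterior mean is never worse for the learner. This fact identifies the adversary in advance and turns the game into an ordinary stopping problem.

Apart from the explicit formula (4), the proof uses only that each ambiguity set has a least element that is nondecreasing in $\mu$. It therefore also covers total variation balls, for which $\ell(\mu)=\max\{\mu-\eta,0\}$. It does not cover families without this order property, or constraints that couple different periods. The truncation and estimation bounds of the source paper are separate results, which we do not revisit.

## A RELATED WORK

### A.1 Reject Inference

Wei (2020) derives the recursion for $\eta=0$ and shows that its value is nondecreasing and convex in the posterior mean. That proof of monotonicity uses convexity, which ours does not need. Wei (2021) treats finitely many covariate values through the effective discount factor.

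The robust model and Theorem 1(i)–(ii) are due to Anonymous (2026). That paper also observes that the inner objective is affine, and its Algorithm 2 chooses an endpoint of the KL interval by testing the slope at each belief. It does not show that the slope is always positive.

### A.2 Robust MDPs and Robust Stopping

Iyengar (2005) and Nilim & El Ghaoui (2005) establish robust Bellman equations under rectangular ambiguity and handle KL balls by duality. Their contraction method goes back to Shapley (1953), and Grand-Clément (2026) gives a recent account for finite state spaces. Kim & Lim (2016) and Cohen & Treetanthiploet (2022) study robust bandit problems.

The closest precedent for our method is Riedel (2009), who identifies the worst-case prior in monotone stopping problems by stochastic dominance. Bäuerle & Glauner (2020) also exploit monotonicity, in robust MDPs on the real line. Our two other tools are standard. One is the propagation of monotonicity through value iteration (Puterman, 1994). The other is a telescoping identity of the kind known as the performance difference lemma (Kakade & Langford, 2002). Our contribution is to show that KL balls moving with a Beta posterior have the required order structure, and that this structure suffices to prove the whole theorem.

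## B TECHNICAL RESULTS

### B.1 Two Monotonicity Lemmas

**Lemma 3.** *The function $\ell$ is nondecreasing on $[0,1]$. For $0<\mu<1$, we have $\ell(\mu)=0$ if $\eta\ge-\ln(1-\mu)$. Otherwise $\ell(\mu)$ is the unique root of $D(\cdot,\mu)=\eta$ in $(0,\mu]$.*

*Proof.* Let $0<\mu<1$ and $0\le q\le\mu$. Integrating $\frac{1-q}{1-u}-\frac qu$ gives

$$
D(q,\mu)=\int_q^\mu\frac{u-q}{u(1-u)}\,du.\tag{5}
$$

In this range, $D$ is therefore increasing in $\mu$ and strictly decreasing in $q$. As $q$ runs from $0$ to $\mu$, it falls continuously from $-\ln(1-\mu)$ to $0$. This gives the description of $\ell(\mu)$.

Now let $0<\mu\le\mu'<1$ and $q=\ell(\mu')$. If $q\ge\mu$, then $q\ge\ell(\mu)$. If $q<\mu$, then $D(q,\mu)\le D(q,\mu')\le\eta$, and again $q\ge\ell(\mu)$. Monotonicity extends to the endpoints because $\ell(0)=0$ and $\ell(1)=1$. □

**Lemma 4.** *There is a bounded function $W$ of the belief, nondecreasing in $\mu$, such that*

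$$
W(s)=\max\{Q_W(s,\ell(\mu)),\,0\}\quad\text{for all } s=(\mu,\nu).\tag{6}
$$

*Proof.* If $f$ is nondecreasing in $\mu$, then $f(s^+)\ge f(s^-)$, so

$$
\partial_q\,Q_f(s,q)=1+\beta\big[f(s^+)-f(s^-)\big]\ge1.\tag{7}
$$

Set $W_0=0$ and $W_{n+1}(s)=\max\{Q_{W_n}(s,\ell(\mu)),0\}$. Since $Q_f$ is nondecreasing in $f$, induction gives $0\le W_n\le W_{n+1}\le(1-c)/(1-\beta)$.

Suppose that $W_n$ is nondecreasing in $\mu$, and take $s=(\mu,\nu)$ and $s'=(\mu',\nu)$ with $\mu\le\mu'$. Then

$$
Q_{W_n}(s,\ell(\mu))\le Q_{W_n}(s,\ell(\mu'))\le Q_{W_n}(s',\ell(\mu')).
$$

The first inequality follows from (7) and Lemma 3. The second holds because both successor means increase with $\mu$. Hence $W_{n+1}$ is nondecreasing in $\mu$.

The pointwise limit $W=\lim_nW_n$ is thus bounded and nondecreasing in $\mu$. It satisfies (6), because $W_{n+1}(s)$ is a fixed continuous function of the two numbers $W_n(s^+)$ and $W_n(s^-)$. □

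### B.2 Proof of Theorem 1

Fix $x$ and take $W$ from Lemma 4. Let $\Pi^W$ be the policy $\mathbf 1\{W>0\}$, and let $\boldsymbol\ell$ be the adversary that always plays $\ell(\mu_t)$.

**Step 1: $W$ is the robust value.** For any policy and adversary in (2), put

$$
e_t=\pi_t\,Q_W(s_t,q_t)+(1-\pi_t)\,\beta W(s_t)-W(s_t).\tag{8}
$$

A rejection leaves the belief unchanged, so

$$
e_t=\pi_t(q_t-c)+\beta\,\mathbb E[W(s_{t+1})\mid\mathcal H_t]-W(s_t).
$$

Multiply by $\beta^t$, take expectations and sum. Since $W$ is bounded and $\beta<1$, the sum telescopes to

$$
J_x(s;\Pi,\mathbf q)=W(s)+\mathbb E\sum_{t\ge0}\beta^te_t .
$$

Each player can control the sign of $e_t$.

- **Against $\boldsymbol\ell$, every policy has $e_t\le0$.** By (6), both $Q_W(s_t,\ell(\mu_t))$ and $\beta W(s_t)$ are at most $W(s_t)$.
- **Under $\Pi^W$, every adversary has $e_t\ge0$.** If $W(s_t)=0$, then $\pi_t=0$ and $e_t=0$. Otherwise $\pi_t=1$, and (6) gives $e_t=Q_W(s_t,q_t)-Q_W(s_t,\ell(\mu_t))$. This is nonnegative by (7), since $q_t\ge\ell(\mu_t)$.

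Consequently, for all $\Pi$ and $\mathbf q$,

$$
J_x(s;\Pi,\boldsymbol\ell)\le W(s)\le J_x(s;\Pi^W,\mathbf q).
$$

No policy guarantees more than $W(s)$, and $\Pi^W$ guarantees that much. Hence $V=W$, and $\Pi_\eta^*=\Pi^W$ attains the supremum in (2).

**Step 2: the recursion.** Since $V=W$, the function $V$ is nondecreasing in $\mu$, and (7) gives $\mathcal D\le-1$. The cases $\mathcal D=0$ and $\mathcal D>0$ are therefore empty. By (6), it remains to check that $q^*=\ell(\mu)$.

This is immediate if $\mathcal U(\mu)=\{\mu\}$, so let $\eta>0$ and $0<\mu<1$. If $\eta\ge-\ln(1-\mu)$, then $q^*=0=\ell(\mu)$ by Lemma 3. Otherwise $\ell(\mu)$ is the only root of $D(\cdot,\mu)=\eta$ in $(0,\mu)$. Because $\mathcal D<0$, the map $\lambda\mapsto q_\lambda$ is a bijection from $(0,\infty)$ onto $(0,\mu)$. Thus $\lambda^*$ exists, is unique, and satisfies $q_{\lambda^*}=\ell(\mu)$. This proves (ii) and (iii).

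**Step 3: calendar time.** In problem (1), define $e_t(x)$ by (8), using the belief, probabilities and value function of covariate $x$. Write $p=p_0(x)$. The definition of $\beta$ rearranges to $\beta/\gamma=p+(1-p)\beta$. The belief $s_t(x)$ can change only if $X_t=x$, so

$$
\mathbb E\Big[\mathbf 1_{\{X_t=x\}}\pi_t(x)\big(q_t(x)-c\big)+\beta W(s_{t+1}(x))\,\Big|\,\mathcal H_t\Big]-\frac\beta\gamma\,W(s_t(x))=p\,e_t(x).
$$

Telescoping with weights $\gamma^t$ and summing over $x$ gives

$$
J(\Pi,\mathbf q)=\sum_{x}\frac{\bar\gamma(x)}{\gamma}\,V_\eta^*(x;s_0(x))+\sum_xp_0(x)\,\mathbb E\sum_{t\ge0}\gamma^te_t(x).
$$

The two sign checks of Step 1 apply to each $e_t(x)$. Hence $\Pi_\eta^*$ guarantees the first sum, and no policy earns more against $\boldsymbol\ell$. This completes the proof of (i). □

### B.3 Proof of Proposition 2

The identification $q^*=\ell(\mu)$ in Step 2 uses only that the number inserted in (4) is negative. This proves the first claim.

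For the second, take one covariate value, $\gamma=\beta=0.9$, $c=1/2$ and $\eta=0.005$. Since $u(1-u)\le1/4$, equation (5) gives Pinsker's inequality $D(q,\mu)\ge2(\mu-q)^2$ for $q\le\mu$. Hence $\ell(\mu)\ge\mu-0.05$ for all $\mu$. We need two bounds on $V=W$.

*Upper bound.* We claim that $W(\mu,\nu)\le5\mu$ at every belief. If this holds for $W_n$, then

$$
Q_{W_n}(s,\ell(\mu))\le Q_{W_n}(s,\mu)\le\mu-\tfrac12+0.9\cdot5\mu\le5\mu .
$$

Here we used (7) and the fact that the successor means, weighted by $\mu$ and $1-\mu$, average to $\mu$. The claim follows by induction and passage to the limit.

*Lower bound.* Let $m$ be the infimum of $W$ over all beliefs with mean at least $0.95$. Such a belief has $\ell(\mu)\ge0.9$, and a success does not lower its mean. By (6), $m\ge0.4+0.81m$, so $m>2$.

At $s=(1/2,1/9)$ the successor means are $0.95$ and $0.05$. Thus $V(s^+)>2$ and $V(s^-)\le1/4$, which gives

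$$
\mathcal D^{\rm pr}>0.9\cdot1.75-1>0,\qquad
Q_V(s,\ell(\tfrac12))\ge-0.05+0.9\cdot0.45\cdot2>0.
$$

Since $\eta<\ln2$, the printed statement selects the third line of (4). With $\mathcal D^{\rm pr}>0$, that line gives $q^*>1/2\ge\ell(1/2)$ for every $\lambda^*>0$. By (6) and (7),

$$
\max\{Q_V(s,q^*),0\}>Q_V(s,\ell(\tfrac12))=V(s),
$$

so the printed recursion fails at $s$. □
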